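# A sharp lag-time threshold for the time-averaged MSD of Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a window of lag times must be for the time-averaged mean-square displacement (TAMSD) to identify Brownian motion. Suppose that the TAMSD of a $d$-dimensional trajectory of duration $T$ is known exactly at all lags up to $\tau T$. The answer changes at $\tau_d=d/(2d+1)$, that is, at $1/3$, $2/5$ and $3/7$ in one, two and three dimensions. For $\tau<\tau_d$, we construct non-Brownian processes whose TAMSD has exactly the Brownian joint distribution over the window. Their laws are absolutely continuous with respect to Wiener measure and invariant under the $O(d)\times O(d)$ symmetry of the TAMSD. For $\tau>\tau_d$, no process with these properties exists, because the window almost surely determines the Brownian trajectory up to that symmetry. For $\tau<\tau_d$, every such reconstruction succeeds with probability zero. The case $\tau=\tau_d$ is left open.

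## 1. Introduction

A single-particle tracking experiment often delivers only one trajectory, and the dynamics must then be learned from time averages along it. The usual summary of a trajectory $X(u)\in\mathbb R^d$ of duration $T$ is its time-averaged mean-square displacement (TAMSD),
$$
\chi_{t,T}=\frac1{T-t}\int_0^{T-t}|X(u+t)-X(u)|^2\,du , \tag{1}
$$
viewed as a function of the lag time $t$. This curve fluctuates strongly at long lags, so it is customary to keep only its initial part.

The fluctuations have been studied in detail. Qian and co-workers computed their variance [1], Saxton simulated their effect on measured diffusion coefficients [2], and Michalet optimized the number of lags used in a fit [3]. Grebenkov analyzed the distribution of the TAMSD for discrete Gaussian processes [4]. Andreanov and Grebenkov then solved the problem for Brownian motion in continuous time [5]. They obtained the Laplace transform of the law of $\chi_{t,T}$ at every fixed lag and proposed to base inference schemes on this law. Later, Didier and Zhang found the joint limit law at finitely many lags for long Gaussian trajectories [6], while Sikora *et al.* turned the law of the TAMSD into a statistical test [7].

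The formulas of [5] are exact, so the room for improvement lies in the number of lags treated together. The strongest extension to a window $0\le t\le\tau T$ would be the joint law of all the $\chi_{t,T}$ in that window. We ask whether this law would single out Brownian motion, and whether the discarded lags would add anything to it.

Two lines of work are close to these questions. Föllmer, Wu and Yor constructed, for each $k$, non-Brownian processes with the $k$-dimensional marginals of Brownian motion [8]. Here, a continuum of non-local quadratic functionals has to be matched jointly. The second line is phase retrieval, since the TAMSD is an autocorrelation up to boundary terms. A signal of finite duration is in general not determined by its autocorrelation [9]. For discrete signals, Beinert and Plonka showed that one known entry restores uniqueness generically [10]. Bendory, Edidin and Eldar bounded the number of Fourier intensities that suffice when several entries are known [11]. These last two results are sufficient conditions in finite dimension, with the known entries supplied as side information.

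In this paper, we show that both questions are governed by the threshold
$$
\tau_d=\frac{d}{2d+1}. \tag{2}
$$
To our knowledge, neither the lower bound nor its sharpness has been published before. In Sect. 2, we state the results and deduce them from a few technical statements, which are proved in the appendices. Section 3 discusses their consequences and limits.

Several tools are borrowed. The covering argument follows the pattern of embedding theorems for dynamical systems [12, 13], with dimension replaced by the number of degrees of freedom in a frequency band, as in Landau's work [14]. The iteration used for the lower bound is in the spirit of the Lebeau–Robbiano method in control theory [15]. It is combined with Malliavin's integration by parts [16].

## 2. Theoretical results

We take $T=1$ and diffusion coefficient $D=1/2$. Thus $X$ is a standard Brownian motion in $\mathbb R^d$, $d\ge1$. Its law $\mathbb P$ is Wiener measure on the space $\mathcal C$ of continuous paths $x:[0,1]\to\mathbb R^d$ with $x(0)=0$. We write $\chi_t=\chi_{t,1}$ and $\chi_{[0,\tau]}=(\chi_t)_{0\le t\le\tau}$, where $0<\tau<1$.

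Define the reversed path and the two parts of a path by
$$
x^*(u)=x(1)-x(1-u),\qquad x^\pm=\tfrac12(x\pm x^*).
$$
The quadratic form $\chi_t$ takes the same value at $x$ and $x^*$, whence $\chi_t(x)=\chi_t(x^+)+\chi_t(x^-)$. The TAMSD is therefore invariant under the group $G=O(d)\times O(d)$, acting by
$$
x\mapsto O_+x^++O_-x^- .
$$
This action is orthogonal on the underlying white noise, so it also preserves $\mathbb P$. For $d=1$, it is generated by the change of sign and the time reversal.

**Theorem 1 (distributions).**

*(a) If $\tau<\tau_d$, then for every $\varepsilon\in(0,1)$ there is a $G$-invariant event $E$ with $\mathbb P(E)=\varepsilon$ such that $\chi_{[0,\tau]}$ has the same law under $\mathbb P(\,\cdot\,|E)$ as under $\mathbb P$.*

*(b) If $\tau>\tau_d$, then $\mathbb P$ is the only $G$-invariant probability measure, absolutely continuous with respect to $\mathbb P$, under which $\chi_{[0,\tau]}$ has the Brownian law.*

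The process in (a) is at total variation distance $1-\varepsilon$ from Brownian motion. Yet it obeys the exact formulas of [5] for $t\le\tau$, together with all their multi-lag extensions in that window.

Theorem 1 follows from a statement about individual trajectories. We call the restrictions of $x$ and $x^*$ to $[0,p]$ the *ends of duration $p$*, and put
$$
\Sigma_p(x)=\bigl(x^+(u)\cdot x^+(v),\ x^-(u)\cdot x^-(v)\bigr)_{0\le u,v\le p}.
$$
Two families of vectors in $\mathbb R^d$ with the same scalar products differ by an orthogonal map. Hence $\Sigma_p$ describes these ends up to $G$, and $\Sigma_1$ describes the whole path up to $G$.

**Theorem 2 (trajectories).**

*(a) If $\tau<\tau_d$ and $\tau<p\le1$, then $\mathbb P\{\Psi(\chi_{[0,\tau]})=\Sigma_p(X)\}=0$ for every Borel map $\Psi$.*

*(b) If $\tau>\tau_d$, then $\Sigma_1(X)$ is almost surely equal to a Borel function of $\chi_{[0,\tau]}$.*

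*(c) For every $\tau$, $\Sigma_\tau(X)$ is almost surely equal to a Borel function of $\chi_{[0,\tau]}$.*

As the window grows, the recoverable ends advance at unit speed. When $\tau$ passes $\tau_d$, the remaining middle part, of duration $1/(2d+1)$, becomes recoverable at once. Since $\tau_d<1/2$, it suffices to prove Theorem 2 for $\tau<1/2$, which we assume in the proofs.

### 2.1. Reduction to the middle of the trajectory

Extend $x$ by constants outside $[0,1]$. Its distributional derivative $\xi=x'$ is supported in $[0,1]$. We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing and $\hat f(\omega)=\int e^{-i\omega u}f(u)\,du$. Integration by parts gives
$$
|\langle\xi,F\rangle|\le\|x\|_\infty\bigl(\|F\|_\infty+\|F'\|_\infty\bigr),\qquad |\hat\xi(\omega)|\le\|x\|_\infty(1+|\omega|). \tag{3}
$$

Set $Q=|x|^2+|x^*|^2$ and $V(t)=\int_{\mathbb R}|x(u+t)-x(u)|^2du$. The function $V$ is even and continuous. Splitting the integral at $0$ and $1-t$ yields
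$$
V(t)=(1-t)\chi_t+\int_0^tQ(u)\,du\qquad(0\le t<1). \tag{4}
$$
By Parseval's identity, every $\psi\in C_c^\infty(\mathbb R)$ satisfies
$$
R(\psi):=\langle\xi,\psi*\xi\rangle=\frac12\int V(t)\psi''(t)\,dt . \tag{5}
$$
Conversely, $V(t)$ is the limit of $R(\psi)$ along even mollifications $\psi$ of $u\mapsto(t-|u|)_+$. Thus, **once the ends of duration $\tau$ are given, knowing $\chi_{[0,\tau]}$ is equivalent to knowing $R(\psi)$ for all smooth even $\psi$ supported in $[-\tau,\tau]$.**

The ends themselves are encoded, up to $G$, in the high-frequency fluctuations of the curve $t\mapsto\chi_t$. This is Theorem 2(c), proved in Appendix A. There remain $d$ unknown functions on an interval of length $1-2\tau$, with one equation for each lag in $[0,\tau]$. The balance $\tau=d(1-2\tau)$ gives Eq. (2). Such a count is not a proof: applied to the whole path, it would wrongly predict that no window suffices. We now make it rigorous for the middle part.

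### 2.2. Counting in a frequency band

For $0<\sigma<1/2$, consider two classes of real distributions:

- $\mathcal E_\sigma$ consists of the even scalar distributions supported in $[-\sigma,\sigma]$. We assign it the *density* $\sigma$.
- $\mathcal M_\sigma$ consists of the $\mathbb R^d$-valued distributions supported in $[\sigma,1-\sigma]$. We assign it the density $d(1-2\sigma)$.

The convolution of a member of one class with a member of the other is supported in $[0,1]$.

A *band of length $N$* is an interval $I=[\Omega,\Omega+N]$ with integers $1\le N\le\Omega\le N^5$. We call $f$ *$\gamma$-regular on $I$* if
$$
|\hat f(\omega)|\le N(1+|\omega|)\ \text{ on }\mathbb R,\qquad \mathrm{Leb}\{\omega\in I:|\hat f(\omega)|<e^{-\gamma N}\}\le\gamma N .
$$

**Lemma 1.** *For every $\gamma>0$ there is $\Lambda\ge1$ with the following property. Let $f$ be a scalar function supported in $[-1,1]$ with $\|f\|_1\le1$. Suppose that $|\hat f(\omega_0)|\ge e^{-s}$, where $s\ge2$ is an integer and $0\le\omega_0\le s^5-s$. Then, for some integer $N\in[s,\Lambda s]$, $f$ is $\gamma$-regular on the band $[\lfloor\omega_0\rfloor+N,\lfloor\omega_0\rfloor+2N]$.*

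For $\sigma\ne\tau_d$, let $\mathcal A$ be the class of smaller density and $\mathcal B$ the other one. For $f\in\mathcal A$ and smooth $g\in\mathcal B$, put
$$
Z(f,g)=\begin{cases}\langle\xi+\tfrac12f,\ f*g\rangle, & \sigma>\tau_d\quad(\mathcal A=\mathcal M_\sigma),\\[2pt] \langle\xi,\ f*g\rangle, & \sigma<\tau_d\quad(\mathcal A=\mathcal E_\sigma).\end{cases}
$$

**Lemma 2.** *There are $\gamma,\kappa,c>0$, depending only on $d$ and $\sigma$, with the following property. For each band $I$ of sufficiently large length $N$, there is an event $E_I\subset\{\|X\|_\infty\le N\}$ of probability at least $1-e^{-cN^2}$. On this event, every $f\in\mathcal A$ that is $\gamma$-regular on $I$ admits a smooth $g\in\mathcal B$ with*
$$
|Z(f,g)|\ge e^{-\kappa N},\qquad\|g\|_2\le2,\qquad|\hat g(\omega)|\le\frac{e^{-3\kappa N}}{(1+|\omega|)^4}\quad(|\omega|\notin I). \tag{6}
$$

Both lemmas are proved in Appendix B. They serve on both sides of the threshold, with the two classes exchanging their roles.

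### 2.3. Case $\tau>\tau_d$

Take $\sigma=\tau$. There are at most $N^5$ bands of length $N$. By the Borel–Cantelli lemma, almost every $x$ belongs to $E_I$ for all sufficiently long bands. We claim that no other continuous path $y\in\mathcal C$ has both the same ends of duration $\tau$ and the same $\chi_{[0,\tau]}$ as such an $x$.

Suppose that $y$ does. Then $\delta=y'-x'$ is a nonzero element of $\mathcal M_\tau$. By Sect. 2.1, every smooth $g\in\mathcal E_\tau$ satisfies
$$
0=\langle\xi+\delta,\ g*(\xi+\delta)\rangle-\langle\xi,\ g*\xi\rangle=2Z(\delta,g). \tag{7}
$$
Choose a nonzero component $\delta_i$. The convolution $\delta_i*\mathbf 1_{[0,\tau]}$ is a nonzero continuous function supported in $[0,1]$. A small multiple $f$ of it has $\|f\|_1\le1$ and $|\hat f|\le|\hat\delta|$.

Fix $\omega_0\ge0$ with $\hat f(\omega_0)\ne0$ and let $s\to\infty$ in Lemma 1. We obtain arbitrarily long bands on which $f$ is $\gamma$-regular. By Eq. (3), $\delta$ is also $\gamma$-regular on them once $N\ge\|y-x\|_\infty$. Then Eq. (6) contradicts Eq. (7), which proves the claim.

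Now let $X$ and $\tilde X$ be conditionally independent Brownian motions given their common curve $\chi_{[0,\tau]}$. By Theorem 2(c), almost surely some $G$-image of $\tilde X$ has the same ends of duration $\tau$ as $X$. By the claim, this image equals $X$. Thus $\Sigma_1(X)=\Sigma_1(\tilde X)$ almost surely, and the conditional law of $\Sigma_1(X)$ is a point mass. This proves Theorem 2(b).

If $\mathbb Q\ll\mathbb P$, the same reconstruction holds $\mathbb Q$-almost surely. Equality of the laws of $\chi_{[0,\tau]}$ under $\mathbb P$ and $\mathbb Q$ then gives equality of the laws of $\Sigma_1$. A measure invariant under the compact group $G$ is determined by its image on the space of orbits, so Theorem 1(b) follows.

### 2.4. Case $\tau<\tau_d$

It would not be enough here to exhibit two paths with the same data, since one of them could lie in a null set. We construct instead directions in path space that preserve the data asymptotically, and along which one can integrate by parts against $\mathbb P$.

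Let $H=L^2([0,1];\mathbb R^d)$. For $h\in H$, denote by $\nabla_h$ the derivative along the path $u\mapsto\int_0^uh$. The Sobolev space $\mathbb D^{1,2}(H)$ of random directions has squared norm $\|h\|_{1,2}^2=\mathbb E\|h\|^2+\mathbb E\|\nabla h\|_{\rm HS}^2$. We use the standard bound on the divergence [16, Proposition 1.3.1] in the form
$$
|\mathbb E\,\nabla_h\Phi|\le\|h\|_{1,2}\,(\mathbb E\,\Phi^2)^{1/2}\qquad\bigl(\Phi\in\mathbb D^{1,2},\ h\in\mathbb D^{1,2}(H)\bigr). \tag{8}
$$
The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\tau<p<\tau_d$. There is a bounded sequence $h_n$ in $\mathbb D^{1,2}(H)$ such that:*

*(i) each $h_n(x)$ is a smooth function supported in $[\tau,1-\tau]$, with $\int_0^ph_n=(1,0,\dots,0)$;*

*(ii) $\langle\xi,\psi*h_n\rangle\to0$ in $L^2(\mathbb P)$ for every smooth $\psi\in\mathcal E_\tau$.*

Let $\mathcal G$ be the $\sigma$-algebra generated by $\chi_{[0,\tau]}$ together with the ends of duration $\tau$. By Sect. 2.1, it is also generated by the coordinates of $X(u)$ and $X^*(u)$ for $u\le\tau$, and by the $R(\psi)$ with smooth $\psi\in\mathcal E_\tau$.

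Let $Y$ be a smooth, compactly supported function of finitely many of these generators. By (i), $\nabla_{h_n}$ annihilates the ends, while $\nabla_{h_n}X_1(p)=1$ for the first coordinate $X_1$. By (ii), $\nabla_{h_n}R(\psi)=2\langle\xi,\psi*h_n\rangle\to0$. Hence $\nabla_{h_n}Y\to0$ in $L^2(\mathbb P)$.

Apply Eq. (8) to $\Phi=\varepsilon\arctan\bigl((X_1(p)-Y)/\varepsilon\bigr)$ and let $n\to\infty$. This gives
$$
\mathbb E\,\frac1{1+(X_1(p)-Y)^2/\varepsilon^2}\le C\varepsilon ,
$$
with $C$ independent of $Y$ and $\varepsilon>0$. Every $\mathcal G$-measurable real variable is a limit in probability of such $Y$. Therefore
$$
\mathbb P\{|X_1(p)-Y|\le\varepsilon\}\le2C\varepsilon\qquad\text{for every $\mathcal G$-measurable }Y. \tag{9}
$$
This is the quantitative form of the lower bound.

To prove Theorem 2(a), we may decrease $p$ and assume $p<\tau_d$. Fix $0<u_1<\dots<u_d\le\tau$. Almost surely, the vectors $X^+(u_i)$ form a basis of $\mathbb R^d$, and so do the vectors $X^-(u_i)$. Thus $X(p)=X^+(p)+X^-(p)$ is obtained from $\Sigma_p(X)$ and the ends by solving two linear systems. Using $\Psi(\chi_{[0,\tau]})$ in place of $\Sigma_p(X)$ produces a $\mathcal G$-measurable $Y$ that equals $X_1(p)$ whenever the guess is correct. By Eq. (9), this has probability zero.

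It remains to construct the example. Code $\Sigma_1(X)$ by a real number $\zeta$ through a Borel isomorphism. Let $F(\,\cdot\,|\chi_{[0,\tau]})$ be the conditional distribution function of $\zeta$. If it had atoms with positive probability, then guessing the smallest of its heaviest atoms would contradict Theorem 2(a). Hence $F$ is almost surely continuous, and
$$
U=F(\zeta\,|\,\chi_{[0,\tau]})
$$
is uniform on $[0,1]$ conditionally on $\chi_{[0,\tau]}$. The variable $U$ is therefore independent of the whole window, and it is $G$-invariant by construction. The event $E=\{U\le\varepsilon\}$ proves Theorem 1(a).

## 3. Discussion

### 3.1. Short and long lag times

For $\tau<\tau_d$, any statistical test based on the window rejects the process of Theorem 1(a) with exactly the same probability as Brownian motion. This remains true for any number of independent trajectories. By Theorem 2(a,c), every enlargement of such a window adds information.

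For $\tau>\tau_d$, further lags add nothing. Each $\chi_t$ is $G$-invariant, so it is almost surely a function of $\chi_{[0,\tau]}$. In one dimension, any initial part longer than one third of the TAMSD curve determines the rest, and the constant $1/3$ cannot be lowered.

### 3.2. Limiting case $\tau=\tau_d$

At the threshold, the two densities coincide and the proof of Lemma 2 gives no information. Theorem 2(c) still holds, but we do not know whether the middle part is determined.

### 3.3. Dimensional units and drift

For general $D$ and $T$, scaling places the threshold at the lag $dT/(2d+1)$. The coefficient $D$ need not be known in advance. Indeed, the variance of $\chi_{t,T}/t$ is $O(t)$ by [5], so $\chi_{t,T}/(2dt)\to D$ almost surely along $t=2^{-n}T$.

Theorem 2 concerns only events of probability zero or one. It therefore holds for every law that is absolutely continuous with respect to $\mathbb P$. Examples are Brownian motion with constant drift and the Ornstein–Uhlenbeck process started at the origin.

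### 3.4. Discrete versus continuous cases

A sample of $n$ steps has $dn$ degrees of freedom, while its TAMSD in the window consists of about $\tau n$ numbers. Theorem 2(b) nevertheless has an asymptotic counterpart. For every continuous path, the linearly interpolated discrete TAMSD converges uniformly to $\chi_{[0,\tau]}$ as the sampling is refined. The reconstruction map is a limit in probability of continuous maps. For $\tau>\tau_d$, a diagonal argument thus gives estimators, based only on the discrete TAMSD in the window, that converge in probability to $\Sigma_1(X)$. We obtain no rate of convergence and no practical algorithm.

## Conclusion

We have located the limit of what distributional results such as those of [5] can achieve. Over a window shorter than the fraction $d/(2d+1)$ of the duration, even the complete joint law of the TAMSD does not identify Brownian motion. Over a longer window, it does so among symmetric, absolutely continuous laws, and a single curve almost surely determines its trajectory up to symmetry. The critical window and the stability of the reconstruction under measurement noise remain open.

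## Appendix A. Recovery of the ends

We prove Theorem 2(c). Call a random variable *observable* if it is almost surely a Borel function of $\chi_{[0,\tau]}$. The observable variables in $L^2(\mathbb P)$ form a closed subspace, which is therefore also weakly closed.

### A.1. High-frequency limit

For real $\psi\in C_c^\infty(0,\tau)$ and $\omega\in2\pi\mathbb N$, put $\psi_\omega(t)=\psi(t)e^{i\omega t}$ and
$$
\rho_\omega(\psi)=R(\psi_\omega),\qquad q_\omega(\psi)=-\frac12\int Q\,\psi_\omega'\,dt .
$$
By Eqs. (4) and (5), the difference $\rho_\omega(\psi)-q_\omega(\psi)=\frac12\int(1-t)\chi_t\psi_\omega''\,dt$ is observable.

Both terms can be written as double Wiener–Itô integrals over $0<u<v<1$:
$$
\rho_\omega(\psi)=\iint\psi(v-u)e^{i\omega(v-u)}\,dX(u)\cdot dX(v),
$$
$$
q_\omega(\psi)=\iint\bigl[\psi(v)e^{i\omega v}+\psi(1-u)e^{-i\omega u}\bigr]\,dX(u)\cdot dX(v)+o(1).
$$
The first identity has no trace term because $\psi$ vanishes near $0$. The second follows from Itô's formula for $|X|^2$ and $|X^*|^2$. Its remainder is a constant multiple of $\int\psi_\omega$.

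Let $W=(W_1+iW_2)/\sqrt2$, where $W_1,W_2$ are standard Brownian motions in $\mathbb R^d$, independent of each other and of $X$. As $\omega\to\infty$, the Riemann–Lebesgue lemma shows that the pair $\bigl(X,\int_0^\cdot e^{i\omega u}dX\bigr)$ converges to $(X,W)$ in finite-dimensional distributions.

Approximate the non-oscillating factors of the kernels by step functions on rectangles away from the diagonal. By the Itô isometry, the error is small uniformly in $\omega$. Hence any finite collection of the $\rho_\omega(\psi)$ and $q_\omega(\psi)$ converges in law, jointly with $X$, to
$$
\rho(\psi)=\iint\psi(v-u)\,d\overline W(u)\cdot dW(v),\qquad q(\psi)=W[\psi X]+\overline W[(\psi X^*)(1-\cdot)],
$$
where $W[f]=\int f\cdot dW$.

These variables lie in Wiener chaoses of order at most two and have bounded variances, so all their moments are bounded uniformly in $\omega$. Let $M_\omega$ be a fixed polynomial in them and their conjugates, and let $M$ be the same polynomial in the limits. Then $\mathbb E[M_\omega\Phi(X)]\to\mathbb E[M\Phi(X)]$ for every bounded continuous $\Phi$. Thus $M_\omega\to\mathbb E[M|X]$ weakly in $L^2(\mathbb P)$. In particular, *if every $M_\omega$ is observable, so is $\mathbb E[M|X]$.*

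### A.2. Conditional moments

The second moment is
$$
\mathbb E\bigl[\,|\rho(\psi)-q(\psi)|^2\,\big|\,X\bigr]=\int\psi^2(t)\,\bigl[(1-t)d+Q(t)\bigr]\,dt .
$$
Since $\psi$ is arbitrary and $Q$ is continuous, $Q$ is observable on $[0,\tau]$. Consequently, $q_\omega(\psi)$ and $\rho_\omega(\psi)$ are separately observable.

For real $\phi\in C_c^\infty(0,\tau)$, deterministic $f,g\in H$ and $k\ge1$, Wick's formula gives
$$
\mathbb E\bigl[W[f]\,\rho(\phi)^k\,\overline W[g]\bigr]=k!\iint\phi^{*k}(v-u)\,f(u)\cdot g(v)\,du\,dv .
$$
Indeed, $W$ contracts only with $\overline W$, and each factor $\rho(\phi)$ moves time strictly forward. Closed loops therefore vanish, leaving the $k!$ chains from $f$ to $g$. The analogous expectations with two factors $W$, or two factors $\overline W$, are zero. It follows that
$$
\mathbb E\bigl[q(\psi_1)\rho(\phi)\overline{q(\psi_2)}\,\big|\,X\bigr]=\iint\psi_1(u)\psi_2(v)\,\phi(v-u)\,K_1(u,v)\,du\,dv,
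$$
$$
\mathbb E\bigl[q(\psi_1)\rho(\phi)^kq(\psi_2)\,\big|\,X\bigr]=k!\iint\psi_1(u)\psi_2(v)\,\phi^{*k}(1-u-v)\,K_2(u,v)\,du\,dv,
$$
where
$$
K_1=X(u)\cdot X(v)+X^*(u)\cdot X^*(v),\qquad K_2=X(u)\cdot X^*(v)+X^*(u)\cdot X(v).
$$

Both conditional moments are observable. Let $\psi_1,\psi_2$ concentrate at points $0<u<v<\tau$. In the first formula, take $\phi(v-u)>0$. In the second, take $k>1/\tau$ and $\phi\ge0$ with $\phi((1-u-v)/k)>0$. This shows that $K_1(u,v)$ and $K_2(u,v)$ are observable. Since $K_1\pm K_2=4X^\pm(u)\cdot X^\pm(v)$, symmetry and continuity give $\Sigma_\tau(X)$. ∎

## Appendix B. Estimates in a frequency band

### B.1. Proof of Lemma 1

The entire function $\hat f$ satisfies $|\hat f(z)|\le e^{|\mathrm{Im}\,z|}$. On the circle $|z-\omega_0|=s$, the subharmonic function $\log|\hat f|$ is at most $s$ and has mean at least $-s$. The top quarter of this circle therefore contains a point $z_0$ with $\log|\hat f(z_0)|\ge-7s$. Note that $s/\sqrt2\le\mathrm{Im}\,z_0\le s$.

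For a bounded analytic function $F$ in the upper half-plane, $\log|F|$ is at most the Poisson integral of its boundary values [17, Chapter II]. Applied to $F(z)=e^{iz}\hat f(z)$ at $z_0$, this gives
$$
\int_{\mathbb R}\frac{\log(1/|\hat f(\omega)|)}{|\omega-z_0|^2}\,d\omega\le\frac{8\pi s}{\mathrm{Im}\,z_0}<36 .
$$
The integrand is nonnegative.

For $N=2^js$, $j=0,1,\dots$, the intervals in the lemma are bands with disjoint interiors, and $|\omega-z_0|\le3N$ on each. A band on which $f$ is not $\gamma$-regular contributes at least $\gamma^2/9$ to the integral. There are thus fewer than $324/\gamma^2$ such bands, and $\Lambda=2^{\lceil324/\gamma^2\rceil}$ works. ∎

### B.2. Proof of Lemma 2

Let $a<b$ be the densities of $\mathcal A$ and $\mathcal B$, and let $J_{\mathcal A}$ and $J_{\mathcal B}$ be their supporting intervals. Take a small $\eta>0$ and set
$$
\kappa=\eta^2/30,\qquad\gamma=\eta\kappa .
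$$
Constants $C$ depend only on $d$ and $\sigma$. All estimates hold uniformly over bands, once $N$ is large in terms of $\eta$.

**Cutoffs.** We use the classical construction by repeated convolution [18, Sect. 1.3]. Let $m=\lfloor5\kappa N\rfloor$. Convolve $m$ uniform densities on $[-\eta/(2m),\eta/(2m)]$ with one fixed smooth even probability density supported in $(-\eta/2,\eta/2)$. The result $\beta$ is supported in $(-\eta,\eta)$. For $|\omega|\ge\eta N$, each uniform density has Fourier transform of modulus at most $2m/(\eta^2N)\le1/3$. Hence
$$
|\hat\beta(\omega)|\le e^{-4\kappa N}(1+|\omega|)^{-4}\qquad(|\omega|\ge\eta N). \tag{B.1}
$$
The same bound holds for the transform of $\mathbf 1_J*\beta$, for any interval $J$ of length at most one.

**Test functions.** Shorten $J_{\mathcal B}$ at each end by $\eta$ to get $J'$, and by $2\eta$ to get $J''$. The function $w=\mathbf 1_{J'}*\beta$ equals one on $J''$ and is supported in $J_{\mathcal B}$.

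Consider the real orthonormal trigonometric system of $J''$, extended periodically. It consists of cosines if $\mathcal B=\mathcal E_\sigma$, and of sines and cosines times coordinate vectors if $\mathcal B=\mathcal M_\sigma$. Let $e_1,\dots,e_n$ be its members with frequencies in $[\Omega+\eta N,\Omega+N-\eta N]$. Then
$$
(b-C\eta)N/\pi\le n\le CN .
$$

Put $g_j=we_j\in\mathcal B$, and $g_y=\sum y_jg_j$ for $y\in\mathbb R^n$. The interval $J_{\mathcal B}$ is covered by two periods, so $\|g_j\|_2\le2$. Orthonormality and Bessel's inequality give
$$
\|g_y\|_2\ge|y|,\qquad\sum_j|\hat g_j(\omega)|^2\le C . \tag{B.2}
$$
By Eq. (B.1) and $\Omega\le N^5$, each $g_j$ also satisfies the last bound in Eq. (6).

**One fixed $f$.** Let $f\in\mathcal A$ be deterministic and $\gamma$-regular on $I$. The vector $\mathbf Z(f)=(Z(f,g_j))_{j\le n}$ is Gaussian, possibly with nonzero mean. Since $f*g_y$ is supported in $[0,1]$,
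$$
\mathrm{Var}\bigl(y\cdot\mathbf Z(f)\bigr)=\|f*g_y\|_2^2=\frac1{2\pi}\int|\hat f|^2|\hat g_y|^2\,d\omega .
$$

Let $B=\{\omega:|\hat f(\omega)|<e^{-\gamma N}\}$. This set meets $I\cup(-I)$ in measure at most $2\gamma N$. By Eq. (B.2) and the decay of $\hat g_j$, the quadratic form $y\mapsto\frac1{2\pi}\int_B|\hat g_y|^2$ has trace at most $C\gamma N$. It is therefore at most $|y|^2/2$ on a subspace of dimension $n'\ge n-C\gamma N$.

On that subspace, the variance is at least $e^{-2\gamma N}|y|^2/2$. The projection of $\mathbf Z(f)$ onto it thus has probability density at most $e^{\gamma Nn'}$. With $\Delta=\frac12e^{-(\kappa-\gamma)N}$, we obtain
$$
\mathbb P\{|\mathbf Z(f)|\le\Delta\}\le(2\Delta e^{\gamma N})^{n'}\le\exp\bigl(-(b-C\eta)\kappa N^2/\pi\bigr). \tag{B.3}
$$

**Covering the class $\mathcal A$.** Lengthen $J_{\mathcal A}$ by $\eta$ at each end, and convolve its indicator with $\beta$ to get $\tilde w$. Let $\ell=|J_{\mathcal A}|+4\eta$. Every $f\in\mathcal A$ equals $\tilde w$ times its own $\ell$-periodization, so
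$$
\hat f(\omega)=\frac1\ell\sum_{\nu\in2\pi\mathbb Z/\ell}\hat f(\nu)\,\hat{\tilde w}(\omega-\nu). \tag{B.4}
$$

Retain the samples $\hat f(\nu)$ with $\nu$ within $\eta N$ of $I$. They are real if $\mathcal A=\mathcal E_\sigma$, and lie in $\mathbb C^d$ if $\mathcal A=\mathcal M_\sigma$. In either case they comprise at most $(a+C\eta)N/\pi$ real numbers. For regular $f$, each has modulus at most $N^7$.

Divide this cube of samples into cells of side $e^{-\kappa N}$. For each cell containing the samples of a regular $f$, choose one such representative $f_0$. The number of representatives is at most
$$
\exp\bigl((a+C\eta)\kappa N^2/\pi\bigr). \tag{B.5}
$$

If a regular $f$ has representative $f_0$, Eqs. (B.1) and (B.4) give $|\hat f-\hat f_0|\le N^Ce^{-\kappa N}$ on $I\cup(-I)$. Suppose that $\|X\|_\infty\le N$, and write $Z(f,g_j)$ as a Fourier integral. On $I\cup(-I)$, the transforms of $\xi$, $f$ and $f_0$ are bounded by $N^7$. Elsewhere, the integrands for both $f$ and $f_0$ are at most $CN^2e^{-3\kappa N}(1+|\omega|)^{-2}$. Therefore
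$$
|\mathbf Z(f)-\mathbf Z(f_0)|\le N^Ce^{-\kappa N}. \tag{B.6}
$$

**Union bound.** Let $E_I$ be the event that $\|X\|_\infty\le N$ and $|\mathbf Z(f_0)|>\Delta$ for all representatives. Choose $\eta$ small compared with $b-a$. Equations (B.3) and (B.5), with the Gaussian tail of $\|X\|_\infty$, give $\mathbb P(E_I^c)\le e^{-cN^2}$. On $E_I$, Eq. (B.6) yields $|\mathbf Z(f)|\ge\sqrt n\,e^{-\kappa N}$ for every regular $f$. One of the $g_j$ then satisfies Eq. (6). ∎

## Appendix C. Construction for $\tau<\tau_d$

We prove Lemma 3. The idea is to insert a fixed bump between the times $\tau$ and $p$, and then to cancel its effect on the data by corrections in $[p,1-p]$ of increasing frequency.

### C.1. The linearized data

Fix $\sigma$ with $p<\sigma<\tau_d$, and put $\lambda=\frac12\min(p-\tau,\sigma-p)$. Constants may now depend on $d,\tau,p,\sigma$. Let $\alpha$ be a smooth even probability density supported in $(-\lambda,\lambda)$ with $|\hat\alpha(\omega)|\le Ce^{-c\sqrt{|\omega|}}$. A rescaling of the standard bump $e^{-1/(1-u^2)}$ has this property. Define
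$$
h_0=\alpha\bigl(\cdot-\tfrac{\tau+p}2\bigr)\,(1,0,\dots,0),\qquad w_0=\mathbf 1_{[-p,p]}*\alpha,\qquad w_1=\mathbf 1_{[p+\lambda,\,1-p-\lambda]}*\alpha .
$$
These functions have the following properties:

- $h_0$ is supported in $(\tau,p)$.
- $w_0$ equals one on $[-\tau,\tau]$ and is supported in $[-\sigma,\sigma]$. Its translates by $2p\mathbb Z$ are nonnegative and sum to one.
- $w_1$ equals one on $[\sigma,1-\sigma]$ and is supported in $[p,1-p]$.

Let $K$ be the Hilbert space of real even $2p$-periodic functions, with the scalar product $(\cdot,\cdot)$ of $L^2[-p,p]$. Let $P_n$ be the Fourier series projection in $H$ onto frequencies $|\nu|\le n^4$. Let $\Pi_n$ be the one in $K$ onto frequencies $|\nu|\le n^4+n^3$.

For smooth compactly supported $h$, define $Sh\in K$ by
$$
(Sh,k)=\langle\xi,(w_0k)*h\rangle\qquad(k\in K).
$$
Put $r_0=Sh_0$, and define $S_n:H\to K$ by $S_nv=S(w_1P_nv)$. Both $r_0$ and $S_n$ depend linearly on $x$. We claim that, for $n\ge1$,
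$$
\|r_0\|+\|S_n\|\le Cn^C\|x\|_\infty,\qquad\|(1-\Pi_n)r_0\|+\|(1-\Pi_n)S_n\|\le Ce^{-cn^{3/2}}\|x\|_\infty . \tag{C.1}
$$

To see this, let $h=h_0$, or $h=w_1P_nv$ with $\|v\|\le1$. Let $k(u)=\cos\nu u$ with $0\le\nu\in\pi\mathbb Z/p$. Then
$$
|\hat h(\omega)|\le Cn^2e^{-c\sqrt{(|\omega|-n^4)_+}},\qquad|\widehat{w_0k}(\omega)|\le Ce^{-c\sqrt{||\omega|-\nu|}} .
$$
Parseval's identity, Eq. (3) and subadditivity of the square root give $|(Sh,k)|\le Cn^C\|x\|_\infty\,e^{-(c/2)\sqrt{(\nu-n^4)_+}}$. Summing the squares over $\nu$ proves Eq. (C.1).

### C.2. Damping of low frequencies

Set $\Gamma_n=(1+e^{2n}S_nS_n^*)^{-1}$, which is a self-adjoint contraction of $K$. Take $\gamma,\kappa$ from Lemma 2, where now $\mathcal A=\mathcal E_\sigma$, and take the corresponding $\Lambda$ from Lemma 1. Put
$$
\theta=\frac1{4\kappa\Lambda},\qquad s=\lceil2\theta n\rceil .
$$
Let $E_n$ be the intersection of the events $E_I$ over all bands of length between $s$ and $\Lambda s$. There are polynomially many such bands, so $\mathbb P(E_n^c)\le e^{-cn^2}$ for large $n$. We claim that, for large $n$,
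$$
\|\Gamma_n\Pi_{n-1}\|\le e^{-\theta n}\qquad\text{on }E_n . \tag{C.2}
$$

By self-adjointness, it suffices to bound $\Pi_{n-1}k$ for $k=\Gamma_ny$ with $\|y\|\le1$. The identity $\|k\|^2+e^{2n}\|S_n^*k\|^2=(y,k)$ gives
$$
\|k\|\le1,\qquad\|S_n^*k\|\le e^{-n}.
$$

Suppose that $\|\Pi_{n-1}k\|>e^{-\theta n}$, and put $f=w_0k\in\mathcal E_\sigma$. Because the translates of $w_0$ sum to one, we have $\|f\|_1=\int_{-p}^p|k|\le1$ and
$$
\hat f(\nu)=\int_{-p}^pk(u)e^{-i\nu u}\,du\qquad(\nu\in\pi\mathbb Z/p).
$$
The range of $\Pi_{n-1}$ has dimension $O(n^4)$. For large $n$, some frequency $0\le\omega_0\le n(n-1)^3$ therefore satisfies $|\hat f(\omega_0)|\ge e^{-s}$. Lemma 1 provides a band $I$ of length $N\in[s,\Lambda s]$ on which $f$ is $\gamma$-regular. This band lies in $[0,n^4]$, since $N=O(n)$.

Let $g\in\mathcal M_\sigma$ be given by Lemma 2. As $g=w_1g$, we have
$$
Z(f,g)=(k,S_ng)+\bigl\langle\xi,\ f*(w_1(1-P_n)g)\bigr\rangle .
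$$
The first term is at most $2e^{-n}$ in modulus. By Eq. (6), $(1-P_n)g$ and its derivative are uniformly bounded by $Ce^{-3\kappa N}$. By Eq. (3), the second term is then at most $CNe^{-3\kappa N}$. Thus
$$
e^{-\kappa N}\le2e^{-n}+CNe^{-3\kappa N}.
$$
This is impossible for large $n$, because $N\ge s$ and $\kappa N\le\kappa\Lambda s\le n/2+\kappa\Lambda$. Equation (C.2) follows.

### C.3. Iteration

Starting from $r_0$ and $v_0=0$, define
$$
r_n=\Gamma_nr_{n-1},\qquad v_n=v_{n-1}-e^{2n}S_n^*r_n,\qquad h_n=h_0+w_1v_n .
$$
Then $v_n\in P_nH$ and $S_n(v_n-v_{n-1})=r_n-r_{n-1}$. By induction,
$$
r_n=r_0+S_nv_n=Sh_n . \tag{C.3}
$$
Property (i) of Lemma 3 follows from the supports of $h_0$ and $w_1$.

All these objects are smooth functions of $x\in\mathcal C$. Write $\partial$ for the Fréchet derivative, measured in operator norm, and put $\mu=1+\|x\|_\infty$. Equation (C.1) and the identity $\partial\Gamma_n=-e^{2n}\Gamma_n\,\partial(S_nS_n^*)\,\Gamma_n$ give the crude bounds
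$$
\|\partial\Gamma_n\|\le Ce^{3n}\mu,\quad\|r_n\|\le C\mu,\quad\|\partial r_n\|\le Ce^{3n}\mu^2,\quad\|v_n\|+\|\partial v_n\|\le Ce^{6n}\mu^3 . \tag{C.4}
$$

Call a sequence *negligible* if its $L^q(\mathbb P)$ norms are $O(e^{-Mn})$ for all finite $q$ and $M$. Negligibility is preserved under multiplication by $e^{Cn}\mu^C$. The indicators $\mathbf 1_{E_n^c}$ are negligible. By Eqs. (C.1), (C.3) and (C.4), so are $(1-\Pi_n)r_n$ and $(1-\Pi_n)\partial r_n$.

For large $n$, Eq. (C.2) gives
$$
\|r_n\|\le\bigl(e^{-\theta n}+\mathbf 1_{E_n^c}\bigr)\|r_{n-1}\|+\|(1-\Pi_{n-1})r_{n-1}\| .
$$
The $L^q$ norms $a_n$ of $r_n$ therefore satisfy $a_n\le e^{-\theta n}a_{n-1}+O(e^{-Mn})$ for every $M$. This forces $e^{Mn}a_n$ to be bounded, so $r_n$ is negligible. Similarly,
$$
\|\partial r_n\|\le\bigl(e^{-\theta n}+\mathbf 1_{E_n^c}\bigr)\|\partial r_{n-1}\|+\|(1-\Pi_{n-1})\partial r_{n-1}\|+Ce^{3n}\mu\|r_{n-1}\| ,
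$$
and the same argument shows that $\partial r_n$ is negligible.

It follows that $v_n-v_{n-1}=-e^{2n}S_n^*r_n$ and its derivative are negligible. Hence $h_n$ and $\partial h_n$ are bounded in $L^2(\mathbb P)$.

For a bounded linear map $A:\mathcal C\to H$, the squared Hilbert–Schmidt norm along the directions $\int_0^\cdot h$ equals $\mathbb E\|AX\|^2$, which is at most $\|A\|^2\,\mathbb E\|X\|_\infty^2$. Thus $\|\nabla h_n\|_{\rm HS}\le C\|\partial h_n\|$. The smooth, polynomially bounded maps $h_n$ therefore form a bounded sequence in $\mathbb D^{1,2}(H)$.

Finally, a smooth $\psi\in\mathcal E_\tau$ equals $w_0k$, where $k\in K$ is its $2p$-periodization. By Eq. (C.3), $\langle\xi,\psi*h_n\rangle=(r_n,k)\to0$ in $L^2(\mathbb P)$. This is property (ii). ∎
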